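# On the determination of symmetric tensors by their eigenvalues

Claude

*Autonomous unpublished manuscript*

**Keywords:** Higher order tensor; characteristic polynomial; inverse eigenvalue problem; pencil of hypersurfaces

**Abstract.** We study the complex spectrum of the problem $(\mathcal A-\lambda\mathcal B)x^{m-1}=0$ for symmetric tensors of order $m\ge3$ and dimension $n\ge2$. An eigenvalue exists whenever $\mathcal B\neq0$. For nonsingular $\mathcal B$, only finitely many symmetric $\mathcal A$ share a given spectrum, which proves a conjecture of Galuppi, Gesmundo, Turatti and Venturello. If moreover $(m-2)(n-1)\ge3$, the spectrum determines a generic $\mathcal A$ up to the linear symmetries of $\mathcal B$. If also $n\ge3$, it determines a generic pair $(\mathcal A,\mathcal B)$ up to a linear change of variables. For $m\ge3$, these restrictions on $(m,n)$ are necessary.

## 1. Introduction

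Eigenvalues of higher order tensors were defined by Qi [11] and Lim [10]. Chang, Pearson and Zhang [2] placed several versions of the notion in one framework, the eigenvalue problem of a tensor $\mathcal A$ relative to a second tensor $\mathcal B$. They proved that there are at least $n$ real eigenpairs when both tensors are real and weakly symmetric and $\mathcal B$ is positive definite. They also showed, with a pair of symmetric matrices, that a singular $\mathcal B$ may leave no eigenvalue at all.

For matrices, eigenvalues classify. Two real symmetric matrices with the same spectrum are orthogonally similar. A pair of complex symmetric $n\times n$ matrices with exactly $n$ distinct eigenvalues is determined by them up to simultaneous congruence. Both facts come from diagonalization, which is not available in higher order. On the other hand, relative to a nonsingular $\mathcal B$, a tensor of order $m$ has $n(m-1)^{n-1}$ complex eigenvalues, and one may ask whether they still determine it.

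Ye and Hu [14] studied which spectra occur for tensors without symmetry. Galuppi, Gesmundo, Turatti and Venturello [5] studied the set of tensors with a prescribed spectrum. They proved that for symmetric tensors this set is finite when $n=2$, $m\ge3$, and when $m=n=3$. They conjectured finiteness for all orders $m\ge3$. The purpose of the present paper is to prove this conjecture and then to pass from finiteness to generic uniqueness.

After the preliminaries of Section 2, the paper has three parts. The first concerns existence. We prove that for $m\ge3$ every symmetric pair with $\mathcal B\ne0$ has a complex eigenvalue, so the example of [2] has no counterpart in higher order. This is Theorem 3.1. Geometrically, a pencil of hypersurfaces of degree at least three always has at least two singular members. The finiteness conjecture follows, for every nonsingular $\mathcal B$, in Theorem 3.2.

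The second part contains the main results, which assume $(m-2)(n-1)\ge3$. For every nonsingular symmetric $\mathcal B$, a generic symmetric $\mathcal A$ is determined by its spectrum up to the finite symmetry group of $\mathcal B$. This is Theorem 4.4. When $n\ge3$, one does not even need to know $\mathcal B$: a generic pair is determined by its spectrum up to congruence. This is Theorem 4.6. In other words, in this range a generic pencil of hypersurfaces can be recovered from the parameter values of its singular members alone.

In the last part we examine the hypotheses. In particular, we show that each uniqueness theorem fails for every $(m,n)$ with $m\ge3$, $n\ge2$ that it excludes.

## 2. The characteristic polynomial

Throughout, $m\ge3$ and $n\ge2$, and tensors are complex unless stated otherwise. Let $W$ be the space of forms of degree $m$ in $n$ variables, and put
$$D=\dim W,\qquad N=n(m-1)^{n-1}.$$
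We identify symmetric tensors $\mathcal A,\mathcal B$ with the forms $f(x)=\mathcal Ax^m$ and $g(x)=\mathcal Bx^m$. The problem $(\mathcal A-\lambda\mathcal B)x^{m-1}=0$ then reads
$$\nabla f(x)=\lambda\nabla g(x),\qquad \lambda\in\mathbb C,\quad x\in\mathbb C^n\setminus\{0\}.\tag{2.1}$$
The unit tensor $\mathcal I$, with $g=\sum x_i^m$, gives the eigenvalues of [11]. Weakly symmetric tensors in the sense of [2] also lead to (2.1), so our results apply to them through their symmetrizations.

A form $F$ is *singular* if $\nabla F(x)=0$ for some $x\ne0$. Let $\Delta(F)$ be the resultant of the partial derivatives of $F$. We use the following properties; see [6, Chapters 1 and 13].

1. $\Delta$ is irreducible and homogeneous of degree $N$, and it vanishes exactly on the singular forms. For $\sigma\in GL_n(\mathbb C)$, we have $\Delta(F\circ\sigma)=(\det\sigma)^{m(m-1)^{n-1}}\Delta(F)$.
2. The projective dual of the hypersurface $\{\Delta=0\}$ is the Veronese variety, formed by the functionals $h\mapsto h(x)$ on $W$.
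3. If $\Delta(F)=0$ and $d\Delta_F\ne0$, then $F$ has exactly one singular point $[x]\in\mathbb P^{n-1}$, and $d\Delta_F$ is a multiple of $h\mapsto h(x)$.

**Definition 2.1.** For nonsingular $g$, the *characteristic polynomial* of $(f,g)$ is
$$\chi_{f,g}(\lambda)=\frac{\Delta(\lambda g-f)}{\Delta(g)}=\lambda^N+c_1(f)\lambda^{N-1}+\cdots+c_N(f).$$
The *spectrum* is the multiset of its roots. We write $\Phi_g=(c_1,\dots,c_N):W\to\mathbb C^N$. Each $c_j$ is a homogeneous polynomial of degree $j$ in $f$.

**Definition 2.2.** Pairs $(f,g)$ and $(f',g')$ are *congruent* if $f'=f\circ\sigma$ and $g'=g\circ\sigma$ for some $\sigma\in GL_n(\mathbb C)$. We put $\operatorname{Aut}(g)=\{\sigma\in GL_n(\mathbb C): g\circ\sigma=g\}$. A property is *generic* if it holds on a nonempty Zariski open set.

By property 1, congruent pairs have the same spectrum. For an $n\times n$ matrix $\xi$, let $\xi F\in W$ denote the form $\nabla F(x)\cdot\xi x$.

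**Lemma 2.3.** *Let $q_1,\dots,q_k$ be forms of the same degree $d\ge2$ in $k$ variables whose only common zero is $0$. If $\sum L_iq_i=0$ with linear forms $L_i$, then every $L_i$ is zero. In particular, for nonsingular $F\in W$, the map $\xi\mapsto\xi F$ is injective and $\operatorname{Aut}(F)$ is finite.*

*Proof.* The $q_i$ form a regular sequence. Their relations are therefore generated by the Koszul relations, whose coefficients have degree $d$. Applied to the partial derivatives of $F$, this gives the injectivity. Thus the algebraic group $\operatorname{Aut}(F)$ has zero Lie algebra. $\square$

For nonsingular $g$, let $Z(f,g)\subset\mathbb P^{n-1}\times\mathbb P^1$ be the scheme defined by the $n$ equations (2.1), regarded as equations of bidegree $(m-1,1)$. It has no point with $\lambda=\infty$. It embeds in $\mathbb P^{n-1}$, since locally $\lambda=\partial_if/\partial_ig$ for some $i$. When it is finite, its length is $N$ by Bézout's theorem.

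**Lemma 2.4.** *Assume $g$ is nonsingular, $Z=Z(f,g)$ is finite, and $0\le j\le n-1$. If $h_0,\dots,h_j\in W$ and $\sum\lambda^ih_i$ vanishes on the scheme $Z$, then there are matrices $\xi_0,\dots,\xi_{j-1}$ with*
$$\sum_{i=0}^j\lambda^ih_i=\sum_{i=0}^{j-1}\lambda^i\,\xi_i(f-\lambda g).$$
*In particular, no nonzero $h\in W$ vanishes on $Z$.*

*Proof.* Twist the Koszul resolution of the ideal sheaf of $Z$ by $\mathcal O(m,j)$. Its $i$-th term is a sum of copies of $\mathcal O(m-i(m-1),\,j-i)$, for $1\le i\le n$. We must show that every section of the twisted ideal sheaf comes from the first term. It suffices that $H^{i-1}$ of the $i$-th term vanishes for $2\le i\le n$.

For these $i$ we have $m-i(m-1)<0$, so the factor on $\mathbb P^{n-1}$ has cohomology only in degree $n-1$. By the Künneth formula, a nonzero $H^{i-1}$ requires $i=n$ and $H^0(\mathbb P^1,\mathcal O(j-n))\ne0$. This is excluded by $j<n$. $\square$

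## 3. Existence of eigenvalues

We need two results from Hodge theory.

The first is Deligne's theorem of the fixed part [3, Section 4.1]. Consider a smooth projective family over a smooth connected complex algebraic variety. If a global flat section of the cohomology bundle has Hodge type $(p,q)$ at one point, then it has this type at every point. In particular, over the simply connected base $\mathbb C$ the Hodge filtration is flat.

The second is due to Griffiths; see [13, Section 6.1]. Let $G_t$ be a family of nonsingular forms of degree $m$ in $s$ variables, and let $R$ be the quotient of the polynomial ring by the partial derivatives of $G_t$. The primitive part of $H^{s-2-q,q}(\{G_t=0\})$ is isomorphic to the graded piece $R_{(q+1)m-s}$. Under these isomorphisms, the derivative of the Hodge filtration is multiplication by $\partial G_t/\partial t$, up to nonzero constants.

**Theorem 3.1.** *Let $\mathcal A,\mathcal B$ be symmetric tensors of order $m\ge3$ with $\mathcal B\neq0$. Then problem (2.1) has a solution.*

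*Proof.* Suppose, to the contrary, that $F_t=f-tg$ is nonsingular for every $t\in\mathbb C$.

1° We show that $g$ lies in the ideal of the partial derivatives of each $F_t$. Choose $k\ge2$ with $s=km\ge n$, and put
$$G_t=F_t(x)+y_1^m+\cdots+y_{s-n}^m.$$
These forms define a smooth projective family over $\mathbb C$, so its Hodge filtration is flat. Taking $q=k-1$ above, we find that multiplication by $g$ from $R_0$ to $R_m$ is zero. Setting $y=0$ gives
$$g=\xi(t)F_t$$
for some matrix $\xi(t)$. By Lemma 2.3 this linear system for $\xi(t)$ has full column rank for all $t$. Hence $\xi(t)$ is unique and holomorphic in $t$.

2° Solve $P'=\xi(t)P$ on $\mathbb C$, with $P(0)=I$. The derivative of $F_t(P(t)x)$ with respect to $t$ is zero. Thus the entire function $M=P^{-1}$ satisfies
$$f(M(t)x)=f(x)-tg(x),\qquad M(0)=I.\tag{3.1}$$
Since $\operatorname{Aut}(f)$ is finite, the set $\{(t,\sigma)\in\mathbb C\times GL_n(\mathbb C):f\circ\sigma=F_t\}$ is an algebraic curve. The entries of $M$ are therefore entire algebraic functions, hence polynomials. The polynomial $\det M$ has no zero, so $\det M=1$.

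3° We examine $M$ at infinity. Its Smith normal form over the discrete valuation ring $O=\mathbb C[[1/t]]$ is
$$M=U\operatorname{diag}(t^{r_1},\dots,t^{r_n})V,\qquad U,V\in GL_n(O),$$
with integers $r_1\ge\cdots\ge r_n$ and $\sum r_i=0$. By (3.1),
$$(f\circ U)(t^{r_1}x_1,\dots,t^{r_n}x_n)=F_t(V^{-1}x),$$
and the right side has coefficients in $tO$. The form $G=f\circ U(\infty)$ is nonsingular. If $x^\alpha$ occurs in $G$, its coefficient in $f\circ U$ is a unit of $O$. Consequently,
$$\sum_i\alpha_ir_i\le1\quad\text{for every monomial }x^\alpha\text{ of }G.\tag{3.2}$$

4° Fix $1\le i\le n$, and restrict the partial derivatives of $G$ to the span of the first $i$ coordinate vectors. They have no common nonzero root there, so at least $i$ of the restrictions are nonzero. One of these is $\partial_jG$ with $j\le n+1-i$. Thus $G$ contains a monomial $x_jx^\beta$, where $x^\beta$ has degree $m-1$ and involves only $x_1,\dots,x_i$. By (3.2),
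$$(m-1)r_i+r_{n+1-i}\le1.\tag{3.3}$$
Adding the same inequality for the index $n+1-i$ gives $m(r_i+r_{n+1-i})\le2$. Since $m\ge3$ and the $r_i$ are integers, $r_i+r_{n+1-i}\le0$. The $r_i$ sum to zero, so equality holds for all $i$. Now (3.3) yields
$$(m-2)r_1\le1.$$
The entries of $M$ have degree at most $r_1$, and $M$ is not constant because $g\ne0$. Therefore $m=3$ and $M(t)=I+tK$ with $K\neq0$.

5° Regard $\mathcal A$ as a symmetric trilinear form. The coefficient of $t^2$ in (3.1) gives
$$\mathcal A(x,Kx,Kx)=0\quad\text{for all }x.\tag{3.4}$$
Replacing $x$ by $x+w$ shows that $\mathcal A(w,Kx,Kx)=0$ for $w\in\ker K$. Let $u_1,\dots,u_l$ be a basis of a complement of $\ker K$. For $z\in\mathbb C^l$, put
$$y=\sum z_iKu_i,\qquad q_i(z)=\mathcal A(u_i,y,y).$$
If all $q_i(z)$ vanish, then $\nabla f(y)=0$, so $y=0$ and $z=0$. But (3.4) says that $\sum z_iq_i(z)=0$. This contradicts Lemma 2.3. $\square$

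**Theorem 3.2.** *Let $\mathcal B$ be a nonsingular symmetric tensor of order $m\ge3$. Then:*

1. *every symmetric $\mathcal A$ that is not a multiple of $\mathcal B$ has at least two distinct eigenvalues;*
2. *$\Phi_g$ is a finite morphism, and in particular only finitely many symmetric tensors have any given spectrum;*
3. *for each norm on $W$ there is a constant $C$, depending on $\mathcal B$, such that $\|f\|\le C\max\{|\lambda|:\chi_{f,g}(\lambda)=0\}$ for all $f\in W$.*

*Proof.* If $\lambda_0$ is the only eigenvalue, then $g-t(f-\lambda_0g)$ is nonsingular for all $t\in\mathbb C$. Theorem 3.1 gives $f=\lambda_0g$, which proves the first assertion.

In particular, the homogeneous polynomials $c_1,\dots,c_N$ vanish together only at $0$. By the Nullstellensatz and the graded Nakayama lemma, $\mathbb C[W]$ is a finite module over $\mathbb C[c_1,\dots,c_N]$. This is the second assertion.

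Finally, the largest modulus of an eigenvalue is continuous, homogeneous of degree one, and positive on the unit sphere of $W$. The third assertion follows by compactness. $\square$

**Remark 3.3.** Steps 1° and 2° follow the classical principle that a family with too few singular fibers is isotrivial; see [1] for curves. Step 3° uses weights as in the Hilbert–Mumford criterion and in Kollár's theory of forms over valuation rings [9]. Isotriviality alone does not give the theorem, as the case of matrices shows. The contradiction comes from steps 4° and 5°.

## 4. Tensors with the same spectrum

Our plan is to show that $\Phi_g$ is an immersion outside a set of codimension two. Together with finiteness, this forces every full-dimensional correspondence between tensors with the same spectrum to be linear. We first describe how eigenvalues can collide in codimension one.

**Lemma 4.1.** *Let $g$ be nonsingular, and let $H\subset W$ be an irreducible hypersurface. For generic $f\in H$, the scheme $Z(f,g)$ is finite. It is a disjoint union $Z'\sqcup Z''$, where $Z'$ has length at most two and $Z''$ consists of reduced points lying over simple roots of $\chi_{f,g}$.*

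*Proof.* 1° Let $X$ be the variety of triples $(f,[x],\lambda)$ satisfying (2.1). The projection $\pi:X\to W$ is proper and surjective, with fibers $Z(f,g)$. Put $F=f-\lambda g$. In the chart $x_n=1$, Euler's identity turns (2.1) into
$$F(x)=\partial_1F(x)=\cdots=\partial_{n-1}F(x)=0.\tag{4.1}$$
Thus $x_1,\dots,x_{n-1},\lambda$ and the Taylor coefficients of $F$ at $x$ of orders $2,\dots,m$ are coordinates on $X$. The other charts are alike, so $X$ is smooth and irreducible of dimension $D$.

Up to a unit, the Jacobian determinant of $\pi$ equals that of (4.1) with respect to $(\lambda,x)$, namely
$$-g(x)\det\big(\partial_i\partial_jF(x)\big)_{i,j<n}.\tag{4.2}$$
In our coordinates this has no repeated factor. Indeed, $g$ is nonsingular, and the second factor is the determinant of a symmetric matrix of independent variables.

2° By Bertini's theorem, a generic form singular at a given point has no other singular point. Hence the set $X_1\subset X$ where $F$ has a second singular point has dimension at most $D-1$. For the same reason, $X_2=X_1\cap\{g(x)=0\}$ has dimension at most $D-2$.

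For generic $f\in W$, it follows that $Z(f,g)$ consists of $N$ reduced points with distinct values of $\lambda$. By conservation of intersection multiplicities, whenever $Z(f,g)$ is finite we have
$$\chi_{f,g}(\lambda)=\prod_{p\in Z(f,g)}(\lambda-\lambda_p)^{e_p},\tag{4.3}$$
where $e_p$ is the length at $p$.

3° Now take $f$ generic in $H$. We may assume the following:

- $H$ is smooth at $f$, and $f\notin\pi(X_2)$;
- the number of distinct eigenvalues is constant on $H$ near $f$;
- the fiber over $f$ is finite, and at each of its points the reduced hypersurface $\pi^{-1}(H)$ maps locally isomorphically onto $H$.

At a point $p$ of the fiber, a local equation of $H$ pulls back to a unit times $z^{e_p}$, where $z$ is a local equation of this reduced hypersurface. The Jacobian determinant of $\pi$ is then a unit times $z^{e_p-1}$. By 1°, $e_p\le2$.

4° By a *collision* we mean either a point with $e_p=2$ or a pair of distinct points with the same $\lambda$. We attach to each collision a nonzero functional on $W$ that annihilates $T_fH$. By 3°, every $h\in T_fH$ lifts to a tangent vector $(h,\dot x,\dot\lambda)$ of $\pi^{-1}(H)$ at each point of the fiber.

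If $e_p=2$, the Jacobian matrix $J$ of (2.1) with respect to $([x],\lambda)$ is singular. Choose $v\ne0$ with $v^TJ=0$. Differentiating (2.1) gives $\nabla h(x)+J(\dot x,\dot\lambda)=0$, and so
$$v\cdot\nabla h(x)=0.\tag{4.4}$$

If $[x]\ne[x']$ have the same $\lambda$, then $g(x)g(x')\ne0$, because $f\notin\pi(X_2)$. The two values of $\lambda$ remain equal along $H$ near $f$. Differentiating $F(x)=0$ gives $h(x)=\dot\lambda g(x)$, and likewise at $x'$. Thus
$$\frac{h(x)}{g(x)}-\frac{h(x')}{g(x')}=0.\tag{4.5}$$

All these functionals are proportional, since $T_fH$ is a hyperplane. Any two of them factor through restriction to a subscheme of $\mathbb P^{n-1}$ of length at most four. Such a subscheme imposes independent conditions on forms of degree $m\ge3$, so proportional functionals have the same support. The support is $\{[x]\}$ in (4.4) and $\{[x],[x']\}$ in (4.5). Hence there is at most one collision, and the lemma follows from (4.3). $\square$

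**Lemma 4.2.** *Assume $(m-2)(n-1)\ge3$ and $g$ is nonsingular. Then the closed set $\Sigma_g\subset W$ where $d\Phi_g$ is not injective has codimension at least two.*

*Proof.* It suffices to show that $\Sigma_g$ contains no irreducible hypersurface $H$. Take $f\in H$ as in Lemma 4.1, and let $h$ be in the kernel of $d\Phi_g$ at $f$. By property 3 of $\Delta$, a simple eigenvalue with eigenvector $x$ has $g(x)\neq 0$, and its derivative in the direction $h$ is $h(x)/g(x)$. Hence $h$ vanishes on $Z''$.

To treat $Z'$, we use a Cayley–Bacharach argument. The canonical bundle of $\mathbb P^{n-1}\times\mathbb P^1$ is $\mathcal O(-n,-2)$. A section of $\mathcal O(n(m-2),n-2)$ therefore has a local residue, with respect to the equations (2.1), at each point of $Z(f,g)$. The global residue theorem says that these residues sum to zero. The local duality theorem says that the residue pairing on each local ring of $Z(f,g)$ is nondegenerate. For both, see [7, Section 5.1].

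Apply this to the section $hu$, where $u$ is any form in $x$ of degree
$$n(m-2)-m=(m-2)(n-1)-2\ge1.$$
The points of $Z''$ contribute nothing, so $h$ pairs to zero with $u$ on $Z'$. Since $Z'$ has length at most two and embeds in $\mathbb P^{n-1}$, the forms $u$ restrict onto its whole coordinate ring. By local duality, $h$ vanishes on $Z'$. Lemma 2.4 now gives $h=0$. $\square$

**Proposition 4.3.** *Assume $(m-2)(n-1)\ge3$ and $g,g'$ are nonsingular. Every irreducible component $\Gamma$ of*
$$C(g,g')=\{(f,f')\in W\times W:\Phi_g(f)=\Phi_{g'}(f')\}$$
*has dimension at most $D$. If $\dim\Gamma=D$, then $\Gamma$ is the graph of $f\mapsto f\circ\sigma$ for some $\sigma\in GL_n(\mathbb C)$ with $g'=g\circ\sigma$.*

*Proof.* 1° By Theorem 3.2, both projections $p,p':\Gamma\to W$ are finite. Hence $\dim\Gamma\le D$. Assume equality, so that both projections are surjective. By Lemma 4.2, the closed set
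$$S=\Sigma_g\cup p\big((p')^{-1}(\Sigma_{g'})\big)$$
has codimension at least two in $W$.

2° Let $(f,f')\in\Gamma$ with $f\notin S$. Near $f$ and $f'$, the maps $\Phi_g$ and $\Phi_{g'}$ are embeddings onto germs of $D$-dimensional submanifolds of $\mathbb C^N$. Locally, $C(g,g')$ is isomorphic to the intersection of these two germs. This intersection has dimension $D$, so the germs coincide. Thus $\Gamma$ is locally the graph of a biholomorphic map.

3° It follows that $\Gamma\setminus p^{-1}(S)\to W\setminus S$ is a proper local homeomorphism, hence a covering. The total space is connected because $\Gamma$ is irreducible. The base is simply connected because $S$ has complex codimension at least two. The covering therefore has one sheet, and it defines a holomorphic map $\psi:W\setminus S\to W$. This map extends holomorphically across $S$, again by the codimension, and $\Gamma$ is the graph of the extension.

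4° The set $C(g,g')$ is invariant under the two actions
$$(f,f')\mapsto(cf,cf'),\ \ c\in\mathbb C^*,\qquad (f,f')\mapsto(f+cg,f'+cg'),\ \ c\in\mathbb C.$$
The groups are connected, so they preserve $\Gamma$. The first action gives $\psi(cf)=c\psi(f)$, and hence the entire map $\psi$ is linear. The second gives $\psi(g)=g'$. Also, $\psi$ is invertible because $p'$ is surjective.

5° Zero is an eigenvalue of $(f,g)$ exactly when $f$ is singular. Thus $\psi$ preserves $\{\Delta=0\}$, and its transpose preserves the Veronese variety by property 2. Every automorphism of $\mathbb P^{n-1}$ is linear, and the Veronese variety is irreducible and spans $\mathbb P(W^*)$. Therefore $\psi(f)=c\,f\circ\sigma$ for some $\sigma\in GL_n(\mathbb C)$ and $c\ne0$. Rescaling $\sigma$ makes $c=1$. $\square$

**Theorem 4.4.** *Assume $(m-2)(n-1)\ge3$, and let $\mathcal B$ be any nonsingular symmetric tensor. For generic symmetric $\mathcal A$, the symmetric tensors with the same spectrum as $\mathcal A$ relative to $\mathcal B$ are exactly those given by*
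$$f\circ\sigma,\qquad\sigma\in\operatorname{Aut}(g).$$
*There are $|\operatorname{Aut}(g)|/m$ of them.*

*Proof.* The components of $C(g,g)$ of dimension less than $D$ project onto proper closed subsets of $W$. For $f$ outside these subsets, Proposition 4.3 gives the first assertion.

The $m$ scalar elements of $\operatorname{Aut}(g)$ act trivially on $W$. Each of the finitely many other elements fixes only a proper subspace. Removing these subspaces gives the count. $\square$

**Corollary 4.5.** *Assume $(m-2)(n-1)\ge3$ and $\mathcal B=\mathcal I$. A generic symmetric tensor shares its spectrum with exactly $n!\,m^{n-1}$ symmetric tensors, itself included. Among real symmetric tensors, a generic one is determined by its spectrum up to permutations of the coordinates and, when $m$ is even, changes of their signs.*

*Proof.* An element $\sigma\in\operatorname{Aut}(\sum x_i^m)$ preserves the Hessian determinant, a multiple of $\prod x_i^{m-2}$, up to a constant. So $\sigma$ is a monomial matrix, and its nonzero entries $\zeta_i$ are $m$-th roots of unity. There are $n!\,m^n$ such matrices.

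Let $f$ be real and generic as in the preceding proof. If $f\circ\sigma$ is real, then $\bar\sigma\sigma^{-1}\in\operatorname{Aut}(g)$ fixes $f$, so it is scalar. Hence $\zeta_i=\pm\zeta_1$ for all $i$, and a minus sign is possible only for even $m$. Dividing $\sigma$ by $\zeta_1$ completes the proof. $\square$

We now let $\mathcal B$ be unknown as well. The point is that the first order changes of the spectrum that keep $\mathcal B$ fixed can be recognized from the variety of all spectra.

**Theorem 4.6.** *Assume $m\ge3$, $n\ge3$ and $(m,n)\ne(3,3)$. Let $(\mathcal A,\mathcal B)$ be a generic pair of symmetric tensors. Then every pair of symmetric tensors $(\mathcal A',\mathcal B')$ of the same order and dimension, with $\mathcal B'$ nonsingular and with the same spectrum, is congruent to $(\mathcal A,\mathcal B)$.*

*Proof.* 1° Let $\Omega\subset W\times W$ be the set of pairs $(f,g)$ with $g$ nonsingular and with $N$ distinct eigenvalues. It is Zariski open, and it is nonempty by step 2° of Lemma 4.1. Define $\Psi:\Omega\to\mathbb C^N$ by $\Psi(f,g)=\Phi_g(f)$. Near a point of the image we order the eigenvalues and use $\lambda_1,\dots,\lambda_N$ as local coordinates on $\mathbb C^N$.

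Let $(f,g)\in\Omega$. By property 3 of $\Delta$, each $\lambda_i$ has a unique eigenvector $x^{(i)}$ up to scaling, and we may normalize it by $g(x^{(i)})=1$. Thus $Z(f,g)$ consists of $N$ reduced points. Differentiating $\Delta(f-\lambda_ig)=0$ gives
$$d\lambda_i(h,k)=h(x^{(i)})-\lambda_ik(x^{(i)}),\qquad (h,k)\in W\times W.\tag{4.6}$$
Put
$$E=\{(h(x^{(i)}))_{i=1}^N:h\in W\},\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N).$$
Then $E$ is the image of $d\Phi_g$, and $T=E+\Lambda E$ is the image of $d\Psi$.

Lemma 2.4 with $j=0$ gives $\dim E=D$. With $j=1$, it shows that the kernel of $d\Psi$ consists of the pairs $(\xi f,\xi g)$. By Lemma 2.3, $\Psi$ has constant rank $2D-n^2$ on $\Omega$.

2° We claim that
$$E=\{v\in T:\Lambda v\in T\}.\tag{4.7}$$
Clearly $E$ is contained in the right side. Conversely, suppose that $v$ and $\Lambda v$ are the vectors of values of $a+\lambda b$ and $c+\lambda d$ at the eigenpairs, where $a,b,c,d\in W$. Then
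$$\lambda^2b+\lambda(a-d)-c$$
vanishes on $Z(f,g)$. Since $n\ge3$, Lemma 2.4 applies with $j=2$. Comparing coefficients of $\lambda^2$ gives $b=-\xi_1g$. At every eigenpair we have $\lambda\,\xi_1g=\xi_1f$. So $v$ is the vector of values of $a-\xi_1f$, which proves (4.7).

3° The Zariski closure $Y$ of $\Psi(\Omega)$ is irreducible of dimension $2D-n^2$. Let $\Omega_0$ be the preimage of its smooth locus. This is a nonempty Zariski open set, and $\Psi:\Omega_0\to Y$ is a submersion.

At every point of $\Omega_0$ over $y\in Y$, we have $T=T_yY$. By (4.7), the space $E$ then depends only on $y$. Using local sections of $\Psi$, we see that these spaces form a holomorphic subbundle of rank $D$ of the tangent bundle of $\Psi(\Omega_0)$.

4° Let $(f,g)\in\Omega_0$, and let $(f',g')$ have the same spectrum, with $g'$ nonsingular. Then $(f',g')$ also lies in $\Omega_0$, over the same point $y$. The maps $\Phi_g$ near $f$ and $\Phi_{g'}$ near $f'$ parametrize two $D$-dimensional integral manifolds of this subbundle through $y$.

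These manifolds coincide near $y$. Indeed, both are graphs over the same coordinate $D$-plane, and along each ray in that plane they solve the same ordinary differential equation with the same initial value. Thus $C(g,g')$ has dimension $D$ at $(f,f')$. Our hypotheses imply $(m-2)(n-1)\ge3$, so Proposition 4.3 gives $(f',g')=(f\circ\sigma,g\circ\sigma)$. $\square$

In the real setting of [2], the change of variables can be taken real.

**Corollary 4.7.** *Let $m\ge4$ be even and $n\ge3$. Among pairs of real symmetric tensors with $\mathcal B$ positive definite, a generic pair is determined by its complex spectrum up to congruence by $GL_n(\mathbb R)$.*

*Proof.* For each nonsingular $g$, a generic $f$ is fixed only by the scalar elements of $\operatorname{Aut}(g)$. So we may assume that only scalars fix the pair $(f,g)$. If $(f',g')=(f\circ\sigma,g\circ\sigma)$ is real, then $\bar\sigma\sigma^{-1}$ is scalar. Hence $\sigma=c\tau$ with $\tau$ real. From $g'=c^m\,g\circ\tau$ and positive definiteness we get $c^m>0$. We may therefore replace $\sigma$ by $|c|\tau$. $\square$

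## 5. Further discussions

The following questions concern the hypotheses of our theorems.

**1. Why must the tensors be symmetric and of order at least three?**

For $m=2$, the pair $f=2x_1x_2$, $g=x_1^2$ in two variables has no eigenvalue; compare [2, Remark 2.5]. Finiteness also fails, because the orthogonal group is infinite.

For any $m\geq 3$, take $\mathcal A=\mathcal I$ and a nonsymmetric $\mathcal B$ with $\mathcal Bx^{m-1}=(x_2^{m-1},0,\dots,0)$. Then $(\mathcal A-\lambda\mathcal B)x^{m-1}=0$ forces $x=0$. Moreover, all multiples of this $\mathcal B$ have only the eigenvalue $0$ relative to $\mathcal I$.

**2. What happens if $(m-2)(n-1)\le2$?**

There are three cases. In each, the conclusion of Theorem 4.4 fails for every nonsingular $g$. Below, $f$ is generic.

*The case $(m,n)=(3,2)$.* Here $D=N=4$, and the finite map $\Phi_g$ has components of degrees $1,2,3,4$. Its generic fiber has $24$ points. Since $g$ is equivalent to $x_1^3+x_2^3$, an orbit of $\operatorname{Aut}(g)$ has at most $6$ points.

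*The case $(m,n)=(4,2)$.* Via the double cover $SL_2\to SO_3$, binary quartics correspond to traceless symmetric $3\times3$ matrices, and $\Delta$ becomes a multiple of the discriminant of the characteristic polynomial. Let $P,Q$ correspond to $f,g$. The plane cubic
$$\det(\mu I-\nu P+\lambda Q)=0$$
is smooth, because its discriminant with respect to $\mu$ has simple roots.

A smooth plane cubic has three inequivalent symmetric determinantal representations, by a theorem of Hesse [4, Chapter 4]. Normalize a second one so that the coefficient of $\mu$ is $I$. This gives traceless matrices $P',Q'$ with the same determinant as above. Since $Q$ and $Q'$ have the same distinct eigenvalues, we may take $Q'=Q$. The quartic $f'$ corresponding to $P'$ then has the same spectrum as $f$.

A congruence between the two pairs would give $P'=cRPR^T$ and $Q=cRQR^T$ with $R\in SO_3$. The nonzero numbers $\operatorname{tr}P^2$ and $\operatorname{tr}P^3$ are the same for $P'$, so $c=1$. This contradicts the inequivalence of the representations.

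*The case $(m,n)=(3,3)$.* The geometry of the twelve eigenvalues in this case is studied by Vakil [12]. Blow up the nine base points of the pencil $f-\lambda g$. The result is an elliptic surface whose singular fibers are twelve irreducible nodal curves. Let $\ell$ be the class of a line, $e_1,\dots,e_9$ the exceptional classes, and $\kappa$ the canonical class.

The quadratic Cremona transformation at the first three base points gives a second plane model, with line class $\ell+\alpha$, where $\alpha=\ell-e_1-e_2-e_3$. In this model the fibers form a pencil of cubics $f'-\lambda g'$, each isomorphic to the corresponding member of the first pencil. So the spectra agree. Isomorphic smooth plane cubics are projectively equivalent, so we may take $g'=g$.

A congruence would induce an automorphism of the surface that preserves each fiber and takes $\ell$ to $\ell+\alpha$. The $j$-invariant is nonconstant, so this automorphism acts by $\pm1$ on the group $L=\kappa^\perp/\mathbb Z\kappa$ of degree zero divisor classes of the generic fiber. With $v=\ell-3e_9$, we would get $v+\alpha\equiv\pm v\pmod{3L}$. But
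$$\alpha^2=-2,\qquad(2v+\alpha)^2=-30,$$
and neither is divisible by $9$. Hence the pairs are not congruent. This also shows that $(3,3)$ must be excluded from Theorem 4.6.

**3. Why is $n\ge3$ needed when $\mathcal B$ is unknown?**

For $n=2$, a pair with simple spectrum defines a rational function $f/g$ of degree $m$, and the $2m-2$ eigenvalues are its critical values. The congruence classes of pairs with this spectrum correspond to the isomorphism classes of simply branched covers $\mathbb P^1\to\mathbb P^1$ with these branch points. By Hurwitz's formula [8], their number is
$$\frac{(2m-2)!\;m^{m-3}}{m!},$$
which exceeds $1$ for every $m\ge3$. Thus Theorem 4.6 fails in dimension two, although Theorem 4.4 holds there for all $m\ge5$.
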